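\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cat}{Category}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Performance Bounds for Submodular Maximization When the Assumptions Hold Only Partway Past the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical guarantees for maximizing a monotone submodular set function over a matroid of rank $K$ are proved using infeasible sets of up to $2K$ elements. We determine what can be guaranteed when monotonicity, diminishing returns, and a curvature bound $c$ hold only on sets that exceed a feasible set by at most $L=\theta K$ elements, where $0\le\theta\le1$. In the worst case over matroids, and as $K$ grows, the optimal approximation ratio is
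\[
1-c\,e^{-\theta}\,\frac{1+\theta^2}{2}.
\]
For every fixed $\varepsilon>0$, a new randomized algorithm attains this ratio up to $\varepsilon$, in expectation, on every matroid. It runs in expected polynomial time, evaluates only feasible sets, and needs to know neither $\theta$ nor $c$. Exceeding the ratio by a constant takes a number of evaluations exponential in $K$, already on uniform and partition matroids. For uniform matroids with no curvature assumption, we also find the exact worst-case ratio of the greedy algorithm for all $K\ge2$ and $0\le L\le K$. We certify that ratio by a bound computed from the greedy run, which on these problems is never weaker than the bound of Van Over, Li, Chong, and Pezeshki.
\end{abstract}

\section{Introduction}

In sensor placement, resource allocation, and many other decision problems, one selects at most $K$ actions so as to maximize an objective function. The number $K$ is called the \emph{horizon}. Exact optimization is usually intractable, so one runs a scheme such as the greedy algorithm and looks for a \emph{ratio bound}
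\[
\frac{f(A)}{f(O)}\ge\beta,
\]
where $A$ is the output and $O$ is an optimal solution. For monotone submodular objectives the standard value is $\beta=1-e^{-1}$. Its proofs consider the union of $O$ with a partial solution, and this union can have nearly $2K$ elements. The problem itself never involves such sets. On them the objective may be undefined, or it may decrease because of interference or congestion.

This mismatch motivates a line of work on bounds that stay within the horizon \cite{liu2015,liu2019,vanover2024}. Liu, Chong, and Pezeshki \cite{liu2019} ask why guarantees should depend on infeasible sets at all. They characterize when an objective can be extended past the horizon by one element, and they recover the classical curvature bounds when it can be extended to the whole power set. Some objectives extend for a number of steps and no further. What is such a partial extension worth?

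We answer this question for set functions on matroids. Suppose that $f$ is monotone and submodular, with curvature at most $c$, on the sets obtained by adding at most $L\le K$ elements to a feasible set. Put $\theta=L/K$. Up to an arbitrarily small additive constant, the best ratio that an efficient algorithm can guarantee over all matroids is
\begin{equation}\label{eq:beta}
\beta(\theta,c)=1-c\,\omega(\theta),\qquad\text{where}\quad \omega(\theta)=e^{-\theta}\,\frac{1+\theta^2}{2}.
\end{equation}
The choice $c=1$ places no restriction on the curvature and gives the following values.
\[
\begin{array}{c|cccccc}
\theta & 0 & 0.1 & 0.25 & 0.5 & 0.75 & 1\\ \hline
\beta(\theta,1) & 0.500 & 0.543 & 0.586 & 0.621 & 0.631 & 0.632
\end{array}
\]
Thus $1-e^{-1}$ is out of reach for every fixed $\theta<1$, although $\theta=1/2$ already closes more than $90\%$ of the gap between $1/2$ and $1-e^{-1}$.

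\medskip
\noindent\textbf{Main contributions:} Under the hypothesis just described, we prove the following.
\begin{enumerate}
\item For fixed $\varepsilon>0$, a randomized algorithm with expected polynomial running time attains $\beta(\theta,c)-\varepsilon$ in expectation on every matroid (Theorem~\ref{thm:main}). It evaluates $f$ only on feasible sets and is told neither $L$ nor $c$. The extension past the horizon only has to exist.
\item For uniform matroids and $c=1$, we find the exact worst-case ratio of the greedy algorithm for all $K\ge2$ and $0\le L\le K$. An upper bound on $f(O)$ computed from the greedy run always certifies this ratio, and it is never larger than the upper bound $B_s$ of \cite{vanover2024} (Theorem~\ref{thm:greedy}).
\item On uniform and partition matroids, exceeding $\beta(\theta,c)$ by a constant requires exponentially many evaluations in $K$ (Theorem~\ref{thm:lower}). For objectives given by circuits, and rational $\theta$ and $c$, it cannot be done in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:np}).
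\item We show how to compute admissible values of $L$ and $c$ in sensor placement and welfare problems with pairwise interactions.
\end{enumerate}

\section{Previous Work}

Earlier guarantees can be grouped by where their assumptions are imposed.

\begin{cat}\textbf{Bounds with Global Assumptions}\end{cat}
Let $f$ be monotone and submodular on the whole power set. The greedy algorithm then attains $1-(1-1/K)^K$ on a uniform matroid \cite{nemhauser1978}, and its worst-case ratio over general matroids is $1/2$ \cite{fisher1978}. Conforti and Cornu\'ejols \cite{conforti1984} refined these bounds to $(1-e^{-c})/c$ and $1/(1+c)$ for total curvature $c$. The ratio $1-e^{-1}$ cannot be improved with polynomially many evaluations \cite{nemhauser1978best}. It is attained on every matroid by continuous greedy \cite{calinescu2011}, by non-oblivious local search \cite{filmus2014}, and by a Poisson process of exchanges \cite{ganz2026}. With curvature, the optimal ratio is $1-c/e$ \cite{sviridenko2017}, which is $\beta(1,c)$.

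Pedramfar and Aggarwal \cite{pedramfar2026} recently showed that $1-c/e$ remains attainable when only feasible sets may be \emph{evaluated}. Their structural assumptions are still global. Monotonicity has been relaxed through a monotonicity ratio \cite{mualem2022} and through a generalized curvature \cite{chen2026}, and both parameters depend on values at infeasible sets. For sensor placement by mutual information, Krause, Singh, and Guestrin \cite{krause2008} establish approximate monotonicity on sets of up to $2K$ elements in order to use the classical proof.

\begin{cat}\textbf{Bounds Within the Horizon}\end{cat}
For strings, \cite{liu2015} recovers $1-(1-1/K)^K$ from conditions within the horizon, one of which is an extra concavity condition involving the optimal solution. The partial curvature of \cite{liu2019} is defined on feasible sets, but the resulting bounds require a suitable extension to the power set. Van Over, Li, Chong, and Pezeshki \cite{vanover2024} give a computable bound $f(G_K)/B_s$ that needs no values past the horizon and dominates two greedy curvature bounds of \cite{conforti1984}. It adapts to the instance, but it can be as small as $1/K$.

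On a partition matroid with blocks of size $k$ and capacity one, a function that is monotone and submodular on the feasible sets is a monotone $k$-submodular function. For these, the greedy algorithm attains $1/2$ \cite{ward2016}, and this is optimal as $k$ grows \cite{iwata2016}. The endpoint $\beta(0,1)=1/2$ is therefore known for such matroids. To our knowledge, the optimal ratio was not known for any $0<\theta<1$, even for uniform matroids.

\medskip
\noindent\textbf{Techniques We Build On}

Our algorithm revises a base by random single exchanges. The idea of tuning their rate so that losses cancel against the growth of a random sample is due to Ganz Rozenman, Kulik, Schwartz, and Singh \cite{ganz2026}. Committing to a random element of a residual base comes from the residual random greedy algorithm \cite{buchbinder2014}. What is new is running the two together, with a delay matched to $L$, and the potential function that analyzes the combination. The treatment of curvature through a linear part and a time-varying weight follows \cite{sviridenko2017,feldman2021}. Converting $O$ into the output one element at a time is a standard device for $k$-submodular functions \cite{ward2016,sakaue2017}. Our counterexamples use the hidden-set method of \cite{nemhauser1978best} and the coding argument of \cite{dobzinski2012}.

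\medskip
\noindent\textbf{Organization:} Section III states the problem and Section IV fixes notation. Section V contains the algorithms, their guarantees, and the matching counterexamples. Section VI gives two applications, and Section VII lists open questions.

\section{Preliminaries for Matroid Optimization}

Let $\bbS$ be a ground set with $n$ elements. Let $(\bbS,\bbX)$ be a matroid of rank $K\ge2$ in which every singleton is independent. We call the members of $\bbX$ \emph{feasible}, and those of size $K$ \emph{bases}. The problem is
\begin{equation}\label{eq:problem}
\text{maximize } f(A)\quad\text{subject to } A\in\bbX .
\end{equation}
Algorithms may test feasibility and evaluate $f$. Arithmetic and elementary random sampling have unit cost. We write $A+s$ for $A\cup\{s\}$, $A-s$ for $A\setminus\{s\}$, and $f(s)$ for $f(\{s\})$. Our objectives are monotone on $\bbX$, so we fix an optimal solution $O$ that is a base.

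\begin{definition}
For an integer $0\le L\le K$, let
\[
\bbX_L=\{A\cup Y: A\in\bbX,\ Y\subseteq\bbS,\ |Y|\le L\}.
\]
\end{definition}

\begin{remark}
The family $\bbX_L$ is again a matroid, and $\bbX_0=\bbX$. For the uniform matroid it consists of all sets of size at most $K+L$. For other matroids it can be much smaller than that. Larger values of $L$ need not be considered, because $\beta(1,c)$ is already optimal under global assumptions \cite{sviridenko2017}.
\end{remark}

\begin{definition}
A \emph{greedy sequence} for $f$ is given by $G_0=\varnothing$ and $G_i=G_{i-1}+g_i$ for $1\le i\le K$, where $g_i$ maximizes $f(G_{i-1}+s)$ over all $s\notin G_{i-1}$ with $G_{i-1}+s\in\bbX$.
\end{definition}

We use one classical exchange theorem.

\begin{lemma}[Brualdi \cite{brualdi1969}]\label{lem:brualdi}
For any two bases $A$ and $A'$ there is a bijection $\pi:A\to A'$, equal to the identity on $A\cap A'$, such that $A-s+\pi(s)$ is a base for every $s\in A$.
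\end{lemma}

\section{Notation}

For a set function $\varphi$, the \emph{increment} of $s$ at $A$ is
\[
\Delta_\varphi(s\mid A)=\varphi(A+s)-\varphi(A).
\]
It is zero when $s\in A$. We drop the subscript when $\varphi=f$.

Throughout, $\theta=L/K$. The function $\omega$ in \eqref{eq:beta} satisfies $\omega(0)=1/2$ and $\omega'(\theta)=-e^{-\theta}(1-\theta)^2/2$. Hence it is decreasing and $\frac12$-Lipschitz on $[0,1]$.

The finite-horizon counterpart of $\beta(\theta,1)$ is
\[
\beta_{K,L}=1-q^L\,\frac{1+\chi}{2},\qquad\text{where}\quad q=1-\frac1K,\quad \chi=\frac{L(L-1)}{K(K-1)}.
\]
From $e^{-x}(1-x^2)\le 1-x\le e^{-x}$ on $[0,1]$ we get $e^{-\theta}(1-1/K)\le q^L\le e^{-\theta}$. Also $\theta^2-\chi=\theta(1-\theta)/(K-1)$ lies in $[0,1/(2K)]$. Therefore
\begin{equation}\label{eq:compare}
\beta(\theta,1)\le\beta_{K,L}\le\beta(\theta,1)+1/K .
\end{equation}

\section{The Optimal Performance Bound}

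\subsection{Main Results}

We first list the assumptions. We then define the revise-and-lock scheme and analyze it in Proposition~\ref{prop:scheme}, which leads to Theorem~\ref{thm:main}. Theorem~\ref{thm:greedy} treats the greedy algorithm.

\medskip
\noindent\textbf{Assumptions:} Let $c\in[0,1]$. The objective has an extension to $\bbX_L$, also denoted by $f$, with the following properties.\\
$\mathbf{A_1}$: (Normalization) $f(\varnothing)=0$.\\
$\mathbf{A_2}$: (Monotonicity) $f(A)\le f(A')$ whenever $A\subseteq A'\in\bbX_L$.\\
$\mathbf{A_3}$: (Diminishing returns) $\Delta(s\mid A)\ge\Delta(s\mid A')$ whenever $A\subseteq A'$, $s\notin A'$, and $A'+s\in\bbX_L$.\\
$\mathbf{A_4}$: (Curvature) $\Delta(s\mid A)\ge(1-c)f(s)$ whenever $s\notin A$ and $A+s\in\bbX_L$.

\begin{remark}
For $c=1$, assumption $\mathbf{A_4}$ follows from $\mathbf{A_2}$. For $L=0$, assumptions $\mathbf{A_2}$ and $\mathbf{A_3}$ are the definition of a monotone set submodular function in \cite{vanover2024}, and the least admissible $c$ is the partial curvature of \cite{liu2019}. The assumptions remain true if $L$ is decreased or $c$ is increased.
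\end{remark}

By $\mathbf{A_2}$, the inequality in $\mathbf{A_3}$ also holds when $s\in A'$. Telescoping gives
\begin{equation}\label{eq:subadd}
f(A\cup Y)\le f(A)+\sum_{s\in Y}\Delta(s\mid A)\qquad\text{whenever } A\cup Y\in\bbX_L .
\end{equation}
We split $f$ into a linear part and a remainder,
\[
\ell(A)=(1-c)\sum_{s\in A}f(s),\qquad h=f-\ell .
\]
By $\mathbf{A_4}$, the function $h$ satisfies $\mathbf{A_1}$--$\mathbf{A_3}$, and hence also \eqref{eq:subadd}. Applying \eqref{eq:subadd} to $f$ gives $\ell(O)\ge(1-c)f(O)$, that is,
\begin{equation}\label{eq:hO}
h(O)\le c\,f(O).
\end{equation}

The first lemma covers the case in which $L$ is negligible.

\begin{lemma}\label{lem:zero}
Assume $\mathbf{A_1}$--$\mathbf{A_4}$ with $L=0$. Every greedy sequence for $h/2+\ell$ satisfies $f(G_K)\ge(1-c/2)f(O)$.
\end{lemma}

\begin{proof}
We construct sets $O=Q_0\supset Q_1\supset\dots\supset Q_K=\varnothing$ such that $G_i$ and $Q_i$ are disjoint and $G_i\cup Q_i$ is a base. Given $Q_{i-1}$, augment $G_i$ to a base from $G_{i-1}\cup Q_{i-1}$. This uses all elements of $Q_{i-1}$ except one, say $o_i$, and we put $Q_i=Q_{i-1}-o_i$. By $\mathbf{A_3}$ and then $\mathbf{A_2}$,
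\[
h(G_{i-1}\cup Q_{i-1})\le h(G_{i-1}\cup Q_i)+\Delta_h(o_i\mid G_{i-1})\le h(G_i\cup Q_i)+\Delta_h(o_i\mid G_{i-1}).
\]
Hence $\sum_i\Delta_h(o_i\mid G_{i-1})\ge h(O)-h(G_K)$. The element $o_i$ was available at step $i$, so summing the greedy inequalities yields
\[
\tfrac12h(G_K)+\ell(G_K)\ge\tfrac12\bigl(h(O)-h(G_K)\bigr)+\ell(O).
\]
Thus $f(G_K)\ge f(O)-h(O)/2$, and \eqref{eq:hO} completes the proof.
\end{proof}

On general matroids the worst-case ratio of the greedy algorithm stays at $1/2$ however large $L$ is, so earlier choices must be open to revision. Our scheme takes as input a value of $c$, an accuracy $\eta$, and a \emph{delay} $\sigma$, with $0<\eta\le\sigma\le1$. For $t\in[\eta,1]$ define
\[
u(t)=\min\{1,\,1+\sigma-t\},\qquad w(t)=\min\{t,\sigma\},\qquad p(t)=\frac{w(t)}{u(t)},
\]
\[
\kappa(t)=\begin{cases}0,& t\le\sigma,\\ 1/u(t),& t>\sigma,\end{cases}
\qquad\qquad
\lambda(t)=\begin{cases}e^{t}\,\omega(\sigma),& t\le\sigma,\\ \frac12\bigl(1+\sigma^2/u(t)^2\bigr),& t>\sigma.\end{cases}
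\]
The functions $p$ and $\lambda$ are continuous and increasing, and $p(1)=\lambda(1)=1$. Differentiating on each side of $\sigma$ gives
\begin{equation}\label{eq:identities}
u'=-\kappa u,\qquad p'+\kappa(1-p)=\frac pw=\frac1u,\qquad \lambda'=\frac{\lambda}{u}-\kappa(1-\lambda).
\end{equation}

\begin{definition}[Revise-and-lock scheme]\label{def:scheme}
At time $\eta$, place the elements of an arbitrary base in $K$ slots. Independently give each slot a \emph{lock time}, uniform on $[\sigma,1+\sigma]$, and a Poisson clock of rate $1/w(t)$.

At time $t$, let $Z$ be the set of elements in slots whose lock time has passed, and let $U$ be the set of elements in the other slots. Let $W$ denote a random subset of $U$ that contains each element independently with probability $p(t)$.

When the clock of an unlocked slot holding $s$ rings, \emph{revise} that slot as follows.
\begin{enumerate}
\item For every $b$ such that $(Z\cup U)-s+b$ is a base, including $b=s$, estimate the score
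\[
v_s(b)=\lambda(t)\,\E_W\bigl[\Delta_h\bigl(b\mid Z\cup(W-s)\bigr)\bigr]+\ell(b)
\]
by averaging over $N=\lceil 2K^2\eta^{-2}\ln(2n)\rceil$ fresh samples of $W$.
\item Replace $s$ by an element $b_s$ with the largest estimate, breaking ties in a fixed order.
\end{enumerate}
At time $1$, output the base $Z\cup U$.
\end{definition}

The scheme evaluates $f$ only on feasible sets. It makes at most $K/\eta$ revisions in expectation, and hence $O(nK^3\eta^{-3}\log n)$ evaluations in expectation.

\begin{remark}
By the second identity in \eqref{eq:identities}, $p(t)$ is the probability that a slot unlocked at time $t$ is never revised again. The scheme is thus greedy with respect to the elements that will survive. The purpose of locking is to keep $W$ small: its expected size is $w(t)K\le\sigma K$ at all times.
\end{remark}

For the analysis we also track a set $Q\subseteq O$, disjoint from $Z$, such that $Z\cup Q$ is a base. Initially $Q=O$. For each possible state $(Z,U,Q)$, apply Lemma~\ref{lem:brualdi} in both directions to fix bijections $\pi,\rho:U\to Q$ such that
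\[
(Z\cup U)-s+\pi(s)\quad\text{and}\quad(Z\cup Q)-\rho(s)+s\quad\text{are bases for every } s\in U .
\]
When $s$ is locked, we delete $\rho(s)$ from $Q$. This preserves the requirements on $Q$, because $\rho(s)=s$ whenever $s\in Q$. Revisions leave $Q$ unchanged.

The state is a Markov jump process on a finite set. Each $s\in U$ is revised at rate $1/w(t)$ and locked at rate $\kappa(t)$. In the expectations below, the state is that at time $t$, and $b_s$ is the element that a revision of $s$ would select at that time. Given the state, $W$ is drawn independently of the $b_s$.

The set $Z\cup W\cup Q$ exceeds a base by at most $|W|$ elements. It takes the place of the union with $O$ in the classical proofs. The next lemma is an identity and needs no assumption on the function.

\begin{lemma}\label{lem:cancel}
For every $\varphi:2^{\bbS}\to\mathbb{R}$, the functions $t\mapsto\E\,\varphi(Z\cup W)$ and $t\mapsto\E\,\varphi(Z\cup W\cup Q)$ are absolutely continuous. For almost every $t$,
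\begin{align}
\frac{d}{dt}\E\,\varphi(Z\cup W)&=\frac1u\,\E\sum_{s\in U}\Delta_\varphi\bigl(b_s\mid Z\cup(W-s)\bigr),\label{eq:d1}\\
\frac{d}{dt}\E\,\varphi(Z\cup W\cup Q)&=\frac1u\,\E\sum_{s\in U}\Delta_\varphi\bigl(b_s\mid Z\cup(W-s)\cup Q\bigr)\notag\\
&\qquad-\kappa\,\E\sum_{s\in U}\Delta_\varphi\bigl(\rho(s)\mid Z\cup(W+s)\cup(Q-\rho(s))\bigr).\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
We prove \eqref{eq:d2}. Fix a state, and put
\[
\psi(X)=\varphi(Z\cup X\cup Q),\qquad V=\E_W\,\psi(W),\qquad D_s=\E_W\bigl[\psi(W+s)-\psi(W-s)\bigr].
\]
The jump rates are bounded and $V$ is Lipschitz in $t$. By the Kolmogorov forward equation, $\E V$ is absolutely continuous, and its derivative is the expectation of the sum of three contributions.
\begin{enumerate}
\item \emph{Growth of $p$.} With the state fixed, $\partial V/\partial t=p'\sum_{s\in U}D_s$.
\item \emph{Revisions.} For each $s\in U$ we have $V=\E_W\,\psi(W-s)+pD_s$. Replacing $s$ by $b_s$ therefore changes $V$ by
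\[
p\,\E_W\,\Delta_\psi(b_s\mid W-s)-pD_s .
\]
This occurs at rate $1/w$.
\item \emph{Locks.} Moving $s$ from $U$ to $Z$ changes $V$ by $(1-p)D_s$. Deleting $\rho(s)$ from $Q$ then subtracts
\[
\E_W\,\Delta_\varphi\bigl(\rho(s)\mid Z\cup(W+s)\cup(Q-\rho(s))\bigr).
\]
This occurs at rate $\kappa$.
\end{enumerate}
The total coefficient of each $D_s$ is $p'-p/w+\kappa(1-p)$, which vanishes by \eqref{eq:identities}. Since $p/w=1/u$, the remaining terms give \eqref{eq:d2}. The same computation with $\psi(X)=\varphi(Z\cup X)$ has no deletion term and gives \eqref{eq:d1}.
\end{proof}

\begin{proposition}\label{prop:scheme}
Assume $\mathbf{A_1}$--$\mathbf{A_4}$. Suppose that $\eta\le\sigma\le\theta-\eta$ and
\begin{equation}\label{eq:largeK}
4K^2e^{-2\eta^2K}\le\eta^2 .
\end{equation}
Then the output $A$ of the revise-and-lock scheme satisfies $\E f(A)\ge\bigl(\beta(\sigma,c)-5\eta\bigr)f(O)$.
\end{proposition}

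\begin{proof}
Let $\mu=\max_s f(s)$, so that $\mu\le f(O)$. On $\bbX_L$, the increments of $h$ lie in $[0,\mu]$. For the analysis only, set $h=0$ outside $\bbX_L$. Then $0\le h\le2K\mu$ everywhere.

At time $t$ the slots are unlocked independently, each with probability $u(t)$. Hence $|W|$ is binomial with parameters $K$ and $w(t)\le\theta-\eta$. Let $\mathcal G$ be the event $|W|\le L-1$. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $\tau=e^{-2\eta^2K}$. Since $Z\cup Q$ is a base, on $\mathcal G$ we have
\begin{equation}\label{eq:inside}
(Z\cup W\cup Q)+x\in\bbX_L\qquad\text{for every } x\in\bbS .
\end{equation}
Define
\[
g(t)=\E\,h(Z\cup W),\qquad H(t)=\E\,h(Z\cup W\cup Q),\qquad y(t)=\E\,\ell(Z\cup W),
\]
\[
m(t)=\E\Bigl[\mathbf 1_{\mathcal G}\sum_{o\in Q}\Delta_h(o\mid Z\cup W)\Bigr].
\]
We prove three inequalities and then combine them.

\smallskip
\noindent 1) \emph{The gap.} Apply \eqref{eq:subadd} to $h$ on $\mathcal G$, and use $0\le h\le 2K\mu$ off $\mathcal G$. By \eqref{eq:largeK},
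\begin{equation}\label{eq:gap}
H-g\le m+2K\mu\tau\le m+\eta\mu .
\end{equation}

\noindent 2) \emph{The loss.} Apply \eqref{eq:d2} with $\varphi=h$. On $\mathcal G$, all the sets involved lie in $\bbX_L$ by \eqref{eq:inside}. There the terms of the first sum are nonnegative by $\mathbf{A_2}$, and the term of the second sum indexed by $s$ is at most $\Delta_h(\rho(s)\mid Z\cup W)$ by $\mathbf{A_3}$. Off $\mathcal G$, each of the at most $2K$ terms has absolute value at most $2K\mu$. Since $\rho$ is a bijection and $\kappa\le1/u\le1/\eta$, we get
\begin{equation}\label{eq:loss}
H'\ge-\kappa m-4K^2\mu\tau/\eta\ge-\kappa m-\eta\mu .
\end{equation}

\noindent 3) \emph{The gain.} Apply \eqref{eq:d1} to $h$ and to $\ell$. Because $b_s\notin Z\cup(U-s)$,
\[
\lambda g'+y'=\frac1u\,\E\sum_{s\in U}v_s(b_s).
\]
Each estimate in a revision averages $N$ independent values from an interval of length at most $\mu$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the largest estimation error has expectation at most $\mu\sqrt{\ln(2n)/(2N)}\le\eta\mu/(2K)$. The element $\pi(s)$ is one of the candidates, so, given the state,
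\[
\E\,v_s(b_s)\ge v_s(\pi(s))-\eta\mu/K .
\]
The increment $\Delta_h(\pi(s)\mid Z\cup(W-s))$ involves only feasible sets, so it is always nonnegative. On $\mathcal G$ it is at least $\Delta_h(\pi(s)\mid Z\cup W)$. Since $\pi$ is a bijection and $\E|U|=uK$,
\[
\E\sum_{s\in U}v_s(b_s)\ge\lambda m+\E\,\ell(Q)-u\eta\mu .
\]
Each element of $Q$ is deleted at rate $\kappa$, so $u'=-\kappa u$ gives $\E\,\ell(Q)=u\,\ell(O)$. Therefore
\begin{equation}\label{eq:gain}
\lambda g'+y'\ge\frac{\lambda}{u}\,m+\ell(O)-\eta\mu .
\end{equation}

\noindent 4) \emph{The potential.} Let $\Psi=\lambda g+(1-\lambda)H+y$. We have $\lambda'\ge0$ and $\lambda\le1$. By \eqref{eq:gap}--\eqref{eq:gain}, for almost every $t$,
\begin{align*}
\Psi'&=-\lambda'(H-g)+(\lambda g'+y')+(1-\lambda)H'\\
&\ge\Bigl(-\lambda'+\frac\lambda u-\kappa(1-\lambda)\Bigr)m+\ell(O)-(2+\lambda')\eta\mu .
\end{align*}
The coefficient of $m$ vanishes by \eqref{eq:identities}. Integrating over $[\eta,1]$ gives
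\[
\Psi(1)\ge\Psi(\eta)+(1-\eta)\ell(O)-3\eta\mu .
\]
Since $p(1)=\lambda(1)=1$, we have $\Psi(1)=\E f(A)$. At time $\eta$ we have $Q=O$, so $H(\eta)\ge(1-\tau)h(O)\ge(1-\eta)h(O)$. Also $g,y\ge0$, and $\lambda(\eta)=e^\eta\omega(\sigma)\le\omega(\sigma)+\eta$. Consequently,
\begin{align*}
\E f(A)&\ge\bigl(1-\omega(\sigma)-2\eta\bigr)h(O)+(1-\eta)\ell(O)-3\eta f(O)\\
&\ge(1-5\eta)f(O)-\omega(\sigma)h(O).
\end{align*}
The claim now follows from \eqref{eq:hO}.
\end{proof}

We can now prove the main guarantee.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$ there is a randomized algorithm that runs in expected time polynomial in $n$, evaluates $f$ only on $\bbX$, and is given neither $L$ nor $c$. For every matroid and every $f$ satisfying $\mathbf{A_1}$--$\mathbf{A_4}$, it returns a base $A$ with
\[
\E f(A)\ge\Bigl(1-c\,e^{-\theta}\,\frac{1+\theta^2}{2}-\varepsilon\Bigr)f(O),\qquad\theta=\frac LK .
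\]
\end{theorem}

\begin{proof}
Let $\eta=1/\lceil7/\varepsilon\rceil$. If \eqref{eq:largeK} fails, then $K$ is bounded by a function of $\varepsilon$, and we examine all bases. Otherwise, for every $\tilde c\in\{0,\eta,2\eta,\dots,1\}$, we run the algorithm of Lemma~\ref{lem:zero} with $\tilde c$ in place of $c$. For every such $\tilde c$ and every $\sigma\in\{\eta,2\eta,\dots,1\}$, we also run the revise-and-lock scheme. Each run returns a base, and we output the best one.

One of the values $\tilde c$ lies in $[c,c+\eta]$, and $\mathbf{A_4}$ holds for it. If $\theta\ge2\eta$, one of the delays $\sigma$ lies in $(\theta-2\eta,\theta-\eta]$, and Proposition~\ref{prop:scheme} applies to that run. If $\theta<2\eta$, we use Lemma~\ref{lem:zero} and put $\sigma=0$. In both cases the expected ratio is at least $1-\tilde c\,\omega(\sigma)-5\eta$. Since $\omega\le1/2$ and $\omega$ is $\frac12$-Lipschitz, $\tilde c\,\omega(\sigma)\le c\,\omega(\theta)+2\eta$. The ratio is therefore at least $\beta(\theta,c)-7\eta$.
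\end{proof}

On a uniform matroid with $c=1$, revisions are unnecessary, and the greedy run supplies its own certificate. For $0\le i<K$, let $m_i$ be the average of the $K$ largest increments $\Delta(s\mid G_i)$, $s\in\bbS$, and let $r_i=\min\{K,K+L-i\}$. Define
\[
B_L=\min_{0\le i<K}\Bigl\{f(G_i)+r_im_i+\sum_{j=L}^{i-1}m_j\Bigr\},
\]
where an empty sum is zero. This uses only values that the greedy algorithm has already computed. On the same problem, the upper bound of \cite{vanover2024} is $B_s=\sum_{i=1}^K\max_{x\notin G_{i-1}}f(x)$.

\begin{theorem}\label{thm:greedy}
Let the matroid be uniform and assume $\mathbf{A_1}$--$\mathbf{A_3}$. Every greedy sequence for $f$ satisfies
\[
f(O)\le B_L\le B_s\qquad\text{and}\qquad f(G_K)\ge\beta_{K,L}\,B_L .
\]
For all $K\ge2$ and $0\le L\le K$, there is such an instance with a greedy sequence for which $f(G_K)/f(O)=\beta_{K,L}$.
\end{theorem}

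\begin{proof}
List $O$ as $o_1,\dots,o_K$ in uniformly random order, and put $X_i=G_i\cup\{o_1,\dots,o_{r_i}\}$. Then $X_i\in\bbX_L$, and $f(X_i)\ge f(O)$ for $i\le L$. For $L\le j<K-1$, removing $o_{r_j}$ from the list and then adding $g_{j+1}$ shows that
\[
f(X_j)\le f(X_{j+1})+\Delta(o_{r_j}\mid G_j).
\]
Chaining these inequalities and applying \eqref{eq:subadd} to $X_i$, we obtain
\[
f(O)\le f(G_i)+\sum_{k=1}^{r_i}\Delta(o_k\mid G_i)+\sum_{j=L}^{i-1}\Delta(o_{r_j}\mid G_j).
\]
Each $o_k$ is uniform in $O$, so $\E\,\Delta(o_k\mid G_j)\le m_j$. Hence $f(O)\le B_L$.

The term $i=0$ in $B_L$ is the sum of the $K$ largest singleton values. The $i$th summand of $B_s$ is at least the $i$th largest singleton value, so $B_L\le B_s$.

Next, put $\delta_i=f(G_{i+1})-f(G_i)$, so that $m_i\le\delta_i$. For $i<L$ we have $B_L\le f(G_i)+K\delta_i$. By induction,
\begin{equation}\label{eq:phase1}
B_L-f(G_L)\le q^LB_L .
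\end{equation}
For $L\le i<K$ we have $B_L\le2f(G_i)-f(G_L)+r_i\delta_i$. In terms of $z_i=\frac12\bigl(B_L+f(G_L)\bigr)-f(G_i)$, this says
\[
z_{i+1}\le(1-2/r_i)\,z_i .
\]
If $L\ge1$, the factors are nonnegative and their product is $\prod_{r=L+1}^K(1-2/r)=\chi$, so $z_K\le\chi z_L$. If $L=0$, the factor for $i=K-2$ vanishes, so $z_K\le z_{K-1}\le0=\chi z_L$. In both cases
\[
f(G_K)\ge B_L-\frac{1+\chi}{2}\bigl(B_L-f(G_L)\bigr),
\]
and \eqref{eq:phase1} gives $f(G_K)\ge\beta_{K,L}B_L$. The instance attaining equality is given after Lemma~\ref{lem:hard}.
\end{proof}

\begin{remark}
For $f(A)=\min\{|A|,1\}$ on a uniform matroid, $f(G_K)/B_s=1/K$. By contrast, the ratio certified by $B_L$ is never below $1/2$.
\end{remark}

\subsection{Matching Counterexamples}

One family of functions shows that both theorems are tight. For integers $0\le a\le K$ and $b\ge0$, define
\[
d(a,b)=\begin{cases}q^{\,b}\,(K-a)/K^2,& b<L,\\ q^{\,L-1}(K+L-1-a-b)/K^2,& b\ge L,\end{cases}
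\qquad\quad
\Phi(a,b)=\frac aK+\sum_{j=0}^{b-1}d(a,j).
\]
Let $T\subseteq\bbS$ have at most $K$ elements, and let $r\ge0$ be an integer. For $|X|\le K+L$, define
\[
f_{T,r}(X)=\Phi\bigl(a(X),b(X)\bigr),\qquad a(X)=\max\{|X\cap T|-r,\,0\},\qquad b(X)=|X|-a(X).
\]
Thus the first $r$ elements of $T$ in a set count as ordinary elements.

\begin{lemma}\label{lem:hard}
The function $f_{T,r}$ satisfies $\mathbf{A_1}$--$\mathbf{A_3}$ on all sets of size at most $K+L$, and every singleton has value $1/K$. Moreover, $\Phi(0,K)=\beta_{K,L}$. If $|T|=K$ and $r\le K$, then $f_{T,r}(T)\ge1-r/K$.
\end{lemma}

\begin{proof}
When $L\ge1$, the two formulas for $d$ agree at $b=L-1$. Hence $d$ is nonincreasing in both arguments. It is nonnegative when $a+b<K+L$, and $d(0,0)=1/K$. By definition $\Phi(a,b+1)-\Phi(a,b)=d(a,b)$. Summing a geometric series gives
\[
\Phi(a+1,b)-\Phi(a,b)=\frac1K-\frac1{K^2}\sum_{j=0}^{b-1}q^{\min\{j,\,L-1\}}=d(0,b).
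\]

Let $|X|<K+L$ and $s\notin X$. If $s\notin T$, the increment of $s$ at $X$ is $d(a(X),b(X))$. If $s\in T$, it is $d(0,b(X))$. Indeed, adding $s$ either raises $a(X)$, or raises $b(X)$ while $a(X)=0$. Both $a(X)$ and $b(X)$ are nondecreasing in $X$. All increments are therefore nonnegative and nonincreasing in $X$, and at $X=\varnothing$ they equal $1/K$.

Finally,
\[
\Phi(0,K)=1-q^L+\frac{q^L}{K(K-1)}\sum_{i=L}^{K-1}i=1-q^L+q^L\,\frac{1-\chi}{2}=\beta_{K,L},
\]
and $f_{T,r}(T)=\Phi(K-r,r)\ge\Phi(K-r,0)=1-r/K$.
\end{proof}

To finish the proof of Theorem~\ref{thm:greedy}, take $n=2K$, $|T|=K$, and $f=f_{T,0}$. The optimal value is $f(T)=1$. At a set $X$ disjoint from $T$, all new elements have the same increment $d(0,|X|)$. Some greedy sequence therefore avoids $T$, and it ends with value $\Phi(0,K)=\beta_{K,L}$.

Taking $r$ proportional to $K$ hides $T$ from every efficient algorithm.

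\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1/2$, $K\ge1/\varepsilon$, $0\le L\le K$, and $c\in[0,1]$. Let $\bbS$ consist of $K$ blocks of size $M=\lceil4e/\varepsilon\rceil$. Let the matroid be either the uniform matroid of rank $K$ or the partition matroid allowing one element per block. Consider any randomized algorithm that makes at most $\varepsilon2^{\varepsilon K}-1$ evaluations, on sets of size at most $K+L$, and outputs a feasible set $A$. Then some $f$ satisfying $\mathbf{A_1}$--$\mathbf{A_4}$ has $f(O)>0$ and
\[
\E f(A)\le\bigl(\beta(\theta,c)+4\varepsilon\bigr)f(O).
\]
\end{theorem}

\begin{proof}
Let $r=\lceil\varepsilon K\rceil\le2\varepsilon K$. Form $T$ by choosing one element from each block, uniformly and independently. Put
\begin{equation}\label{eq:hardf}
f(X)=c\,f_{T,r}(X)+(1-c)\frac{|X|}{K},\qquad f_0(X)=c\,\Phi(0,|X|)+(1-c)\frac{|X|}{K}.
\end{equation}
By Lemma~\ref{lem:hard}, both functions satisfy $\mathbf{A_1}$--$\mathbf{A_3}$; the second corresponds to an empty hidden set. They satisfy $\mathbf{A_4}$ because singletons have value $1/K$ and increments are at least $(1-c)/K$. The set $T$ is feasible, so $1-2\varepsilon\le f(O)\le1$. By \eqref{eq:compare}, $f_0\le\beta(\theta,c)+\varepsilon$ on feasible sets.

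We have $f(X)=f_0(X)$ whenever $|X\cap T|\le r$. For a fixed $X$ with $|X|\le2K$,
\[
\Pr\bigl(|X\cap T|>r\bigr)\le\binom{2K}{r}M^{-r}\le\Bigl(\frac{2eK}{rM}\Bigr)^r\le2^{-\varepsilon K}.
\]
Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output form at most $\varepsilon2^{\varepsilon K}$ sets, none of which depends on $T$. With probability at least $1-\varepsilon$, the functions $f$ and $f_0$ agree on all of them. In that event the run on $f$ is identical and returns a value of at most $\beta(\theta,c)+\varepsilon$.

Averaging shows that $\E f(A)\le\beta(\theta,c)+2\varepsilon$ for some fixed $T$. The ratio $R=\E f(A)/f(O)$ is at most $1$, so $R-2\varepsilon\le R(1-2\varepsilon)\le\beta(\theta,c)+2\varepsilon$.
\end{proof}

\begin{remark}
The theorem remains true if all sets may be evaluated and either $\mathbf{A_2}$ or $\mathbf{A_3}$ is required on the whole power set. The functions in \eqref{eq:hardf} take values in $[0,2]$. On sets with $|X|>K+L$, the value $2$ extends them monotonically. The value $-2(|X|-K-L)^2$ extends them submodularly, as one checks from the inequality $f(X+s)+f(X+s')\ge f(X)+f(X+s+s')$ for $|X|\ge K+L-1$. Neither extension depends on $T$.
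\end{remark}

The barrier persists when the objective is given explicitly. We use two published results.
\begin{itemize}
\item Given $J$ distinct points in $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kJ}$ of them, in time polynomial in $J$ and $|\mathbb F|$ \cite{guruswami1999}.
\item If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of any Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ \cite{valiant1986}.
\end{itemize}

\begin{theorem}\label{thm:np}
Fix rational numbers $\theta,c\in[0,1]$ and $0<\varepsilon<1/2$. Consider uniform matroids and objectives that are given by Boolean circuits and satisfy $\mathbf{A_1}$--$\mathbf{A_4}$ with $L=\theta K$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains the expected ratio $\beta(\theta,c)+4\varepsilon$ on all such instances.
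\end{theorem}

\begin{proof}
Take a formula in $k$ variables with exactly one satisfying assignment. Choose $K=O(k)$ with $K\ge2k/\varepsilon^2$ and $\theta K$ an integer, and choose a prime $M\in[K,2K]$. Let $\bbS=\{1,\dots,K\}\times\mathbb F_M$. Let $P$ be the polynomial of degree less than $k$ whose coefficients are the bits of the satisfying assignment. Put $T=\{(i,P(i)):1\le i\le K\}$, and define $f$ by \eqref{eq:hardf} with $r=\lceil\varepsilon K\rceil$.

Since $r\ge\sqrt{2kK}$, given any $X$ with $|X|\le2K$ we can list the polynomials of degree less than $k$ that pass through more than $r$ points of $X$. Testing their coefficients against the formula either finds $P$ or shows that $|X\cap T|\le r$. In both cases we can compute the rational number $f(X)$. A circuit for $f$ can thus be built from the formula in polynomial time.

As in the proof of Theorem~\ref{thm:lower}, $1-2\varepsilon\le f(O)\le1$, and feasible sets with $|X\cap T|\le r$ have value at most $\beta(\theta,c)+\varepsilon$. An algorithm with the stated ratio has expected value at least $\beta(\theta,c)+2\varepsilon$. With probability at least $\varepsilon$, its output therefore contains more than $r$ points of $T$, and from such an output we recover the assignment.
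\end{proof}

\section{APPLICATIONS}

Theorem~\ref{thm:main} needs no knowledge of $L$ or $c$, but quoting a numerical guarantee does. In the two models below, admissible values are easy to compute, while the global assumptions can fail.

\subsection{Sensor Placement with Interference}

We place at most $K$ sensors at locations in $\bbS$. A sensor at $s$ has value $\nu_s>0$ on its own. Two active sensors at $s$ and $s'$ lose $\gamma_{ss'}=\gamma_{s's}\ge0$ through overlap and interference. The objective is
\begin{equation}\label{eq:quadratic}
f(A)=\sum_{s\in A}\nu_s-\sum_{\{s,s'\}\subseteq A}\gamma_{ss'} .
\end{equation}
It is submodular, but it decreases once enough interference accumulates. Let
\begin{equation}\label{eq:cL}
c_L=\max_{s\in\bbS}\ \frac1{\nu_s}\max\Bigl\{\sum_{s'\in A}\gamma_{ss'}: s\notin A,\ A+s\in\bbX_L\Bigr\}.
\end{equation}
Whenever $c_L\le1$, assumptions $\mathbf{A_1}$--$\mathbf{A_4}$ hold with $c=c_L$. The inner maximum is the sum of the $K+L-1$ largest losses involving $s$.

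For example, let $K=10$ and $\nu_s=1$. Suppose each location has one close neighbor with loss at most $0.87$, and all other losses are at most $0.01$. Then $c_L\le0.95+0.01L$, and monotonicity may fail on sets of $16$ locations. Using feasible sets alone, Lemma~\ref{lem:zero} guarantees $0.525$. With $L=5$, Theorem~\ref{thm:greedy} guarantees that the greedy algorithm attains $\beta_{10,5}>0.639$.

\subsection{Social Welfare Maximization with Externalities}

We distribute $K$ items among several agents. The ground set consists of item--agent pairs, and a set is feasible if it uses each item at most once. The family $\bbX_L$ then consists of the allocations that would be possible with $L$ duplicate items in total.

Let the welfare be \eqref{eq:quadratic}, where $\gamma_{ss'}$ now measures substitution within a bundle or harm to a competitor. Since $\bbX_L$ is a matroid, the inner maximum in \eqref{eq:cL} is a maximum-weight independent set problem, so $c_L$ is computable in polynomial time. One run of the algorithm of Theorem~\ref{thm:main} attains, in expectation, the ratio $\beta(L/K,c_L)-\varepsilon$ simultaneously for every $L$ with $c_L\le1$.

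For example, let $K$ be even and $\nu_s=1$. Suppose each pair has one loss of at most $0.85$, and all its other losses are at most $0.1/K$. Then $c_{K/2}\le1$, and the expected welfare is at least $0.62-\varepsilon$ times the optimum.

\section{CONCLUSION AND FUTURE WORK}

We determined the value of extending a monotone submodular set function $\theta K$ elements past the feasible sets of a matroid. For $0\le\theta\le1$ and curvature at most $c$, the optimal worst-case ratio is $1-c\,e^{-\theta}(1+\theta^2)/2$, up to an arbitrarily small constant as $K$ grows. This answers the question of \cite{liu2019}. The dependence of the optimal guarantee on infeasible sets is inherent in the problem, even though an optimal algorithm never needs to evaluate such a set.

Our algorithm for general matroids is randomized and uses exhaustive search when $K$ is small in terms of $\varepsilon$. We do not know whether a deterministic algorithm attains the same ratio with a certificate like $B_L$, or whether $\beta_{K,L}$ can be attained exactly on every matroid in polynomial time. We have also treated only set functions. The corresponding tradeoff for the string matroids of \cite{vanover2024}, and for intersections of matroids, is left for future work.

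\begin{thebibliography}{99}

\bibitem{liu2015} Y.~Liu, E.~K.~P. Chong, and A.~Pezeshki, ``Bounding the greedy strategy in finite-horizon string optimization,'' in \emph{Proc. IEEE CDC}, 2015. arXiv:1503.07511.

\bibitem{liu2019} Y.~Liu, E.~K.~P. Chong, and A.~Pezeshki, ``Improved bounds for the greedy strategy in optimization problems with curvature,'' \emph{J. Combin. Optim.}, vol.~37, 2019. arXiv:1705.04195.

\bibitem{vanover2024} B.~Van~Over, B.~Li, E.~K.~P. Chong, and A.~Pezeshki, ``A performance bound for the greedy algorithm in a generalized class of string optimization problems,'' arXiv:2409.05020, 2024.

\bibitem{nemhauser1978} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, 1978.

\bibitem{fisher1978} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Math. Program. Study}, vol.~8, 1978.

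\bibitem{conforti1984} M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Appl. Math.}, vol.~7, 1984.

\bibitem{nemhauser1978best} G.~L. Nemhauser and L.~A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Math. Oper. Res.}, vol.~3, 1978.

\bibitem{calinescu2011} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, 2011.

\bibitem{filmus2014} Y.~Filmus and J.~Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \emph{SIAM J. Comput.}, vol.~43, 2014.

\bibitem{ganz2026} A.~Ganz~Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh, ``A Poisson process for submodular maximization,'' 2026.

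\bibitem{sviridenko2017} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, vol.~42, 2017.

\bibitem{pedramfar2026} M.~Pedramfar and V.~Aggarwal, ``The origin matters: Optimal approximation for monotone submodular maximization with feasible queries,'' arXiv:2612.41940.

\bibitem{mualem2022} L.~Mualem and M.~Feldman, ``Using partial monotonicity in submodular maximization,'' arXiv:2202.03051, 2022.

\bibitem{chen2026} Y.~Chen and A.~Kuhnle, ``Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions,'' arXiv:2605.07902, 2026.

\bibitem{krause2008} A.~Krause, A.~Singh, and C.~Guestrin, ``Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies,'' \emph{J. Mach. Learn. Res.}, vol.~9, 2008.

\bibitem{ward2016} J.~Ward and S.~\v{Z}ivn\'y, ``Maximizing $k$-submodular functions and beyond,'' \emph{ACM Trans. Algorithms}, vol.~12, 2016.

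\bibitem{iwata2016} S.~Iwata, S.~Tanigawa, and Y.~Yoshida, ``Improved approximation algorithms for $k$-submodular function maximization,'' in \emph{Proc. SODA}, 2016.

\bibitem{buchbinder2014} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz, ``Submodular maximization with cardinality constraints,'' in \emph{Proc. SODA}, 2014.

\bibitem{feldman2021} M.~Feldman, ``Guess free maximization of submodular and linear sums,'' \emph{Algorithmica}, vol.~83, 2021.

\bibitem{sakaue2017} S.~Sakaue, ``On maximizing a monotone $k$-submodular function subject to a matroid constraint,'' \emph{Discrete Optim.}, vol.~23, 2017.

\bibitem{dobzinski2012} S.~Dobzinski and J.~Vondr\'ak, ``From query complexity to computational complexity,'' in \emph{Proc. STOC}, 2012.

\bibitem{brualdi1969} R.~A. Brualdi, ``Comments on bases in dependence structures,'' \emph{Bull. Austral. Math. Soc.}, vol.~1, 1969.

\bibitem{guruswami1999} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

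\bibitem{valiant1986} L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol.~47, 1986.

\end{thebibliography}

\end{document}
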